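# LINEAR CONVERGENCE OF RANDOMLY STARTED GRADIENT METHODS FOR CONTROLLABLE QUANTUM SYSTEMS ON LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global linear rates for gradient methods in optimal control are usually derived from a lower bound on the controllability Gramian that holds at every control. Controllability does not imply such a bound. We consider squared distance costs on manifolds of nonnegative curvature, and bounded end point maps with two bounded derivatives. We show that the Gramian bound is then needed only at a Gaussian random control, provided that it fails there with sufficiently small probability. The result allows adaptive refinement of the integration mesh, which preserves the rate constant.

We deduce the following for every controllable system on SU(N), with or without drift, every sampling period and every given target. On a long enough horizon, the gradient method with a suitable constant step and a random start converges linearly to an exact solution, except with probability exponentially small in the horizon. For the squared geodesic distance on a target space of dimension $d$, it suffices to use $O(d\log d)$ sampling intervals, up to factors that measure the mixing time and the strength of the controls. For two alternating Hamiltonians that are logarithms of Haar random unitaries, $O(d\log^2N)$ parameters suffice with high probability, while $d$ are necessary. For the gate fidelity, we prove global convergence above a larger polynomial threshold.

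## KEY WORDS

optimal control, quantum control, controllability Gramian, random initialization, adaptive discretization, linear convergence.

## 1. INTRODUCTION

A gradient method for steering a nonlinear system to a target can stall at a *singular* control, i.e., one at which the linearized system is not controllable. Polak and He [Pol.1] excluded this possibility by assuming that the controllability Gramian is bounded below by a fixed $m_c>0$ at all controls. They then showed, for strongly convex terminal costs and bounded iterates, that the Armijo method converges linearly to a global solution, and that adaptive discretization retains its rate constant. Their analysis leaves open what happens for systems that are merely controllable.

The question is especially pressing in quantum control, where gradient methods with random initial pulses are the standard tool [Kha.1]. The usual explanation of their success [Rab.1] also assumes a nonsingular Gramian. For the system $\dot U=(A+uB)U$ on SU(N), with $N\ge3$, this assumption always fails at $u=0$. Indeed, the matrices $e^{-tA}Be^{tA}$ have a common diagonal in an eigenbasis of $A$, and so they span at most $N^2-N+1$ dimensions. Singular controls can be traps [Pec.1, Fou.1]. Nevertheless, Kiani, Lloyd and Maity [Kia.1] observed numerically that, for two alternating random Hamiltonians, gradient descent finds the target unitary once there are about $N^2$ parameters.

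Earlier convergence proofs follow two approaches. The first bounds the Gramian along every path that the method might take. Sussmann [Sus.1] and Chitour [Chi.1] did this for a continuation method, under a strong bracket generating condition. Gassiat and Suciu [Gas.1] did it for the gradient flow started at white noise, for driftless systems that are nilpotent of step two. The second approach bounds the Gramian at the starting point and shows that it changes little afterwards [Oym.1]. The closest quantum result known to us is of this kind: You, Chakrabarti and Wu [You.1] treat ground state problems, with Haar random unitaries inserted between the trainable layers, and require a number of parameters polynomial in the dimension and in a spectral ratio. The rank analysis in [Lar.1] identifies the natural parameter count but does not prove convergence. We know of no earlier global convergence theorem that covers all controllable systems on SU(N), nor of one whose parameter count is within logarithmic factors of the dimension.

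We take a different approach, which can be summarized as follows. In a quantum system with $L$ sampling intervals, the controls with a poor Gramian form a set whose Gaussian measure is exponentially small in $L$. A gradient step contracts volume by a factor of at most $e$, however many parameters there are. About $d\log d$ steps bring the iterates into a region of local convergence, where $d$ is the dimension of the target space. Hence, when $L$ is large compared with $d\log d$, the starting points that lead to a poor Gramian also form an exponentially small set. The Jacobian need not remain close to its initial value. The device of following a density through gradient steps was used by Clerico et al. [Cle.1] to obtain generalization bounds, and its qualitative form underlies the saddle avoidance theorem of [Lee.1].

In Section 2, we prove the general result, for a master algorithm with a refinement test modeled on that of [Pol.1]. In Section 3, we estimate the Gramian of a randomly driven quantum system and obtain our main results, Theorem 3.1 and Corollary 3.1, for the squared geodesic distance. In Section 4, we treat other terminal costs, including the gate fidelity, with a larger number of intervals. Unlike [Pol.1], we use a constant step size, and we refine only the integration mesh, not the parametrization of the control.

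We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean and Riemannian norms and scalar products. For matrices, $\langle Y,Z\rangle\triangleq\mathrm{Re\,tr}\,Y^*Z$, so that $|Z|$ is the Frobenius norm, while $\|Z\|$ is the operator norm. We set $\mathrm{Ad}(U)Z\triangleq UZU^*$. The letters $C$ and $\gamma$ denote positive *absolute* constants, which may change from line to line.

## 2. COMPOSITE PROBLEMS

Let $\mathcal M$ be a connected Riemannian manifold, let $\hat x\in\mathcal M$ be a target, and let $\bar x:\mathbb R^p\to\mathcal M$ be a smooth end point map. We consider the problem

$$\mathbf{CP}:\quad\min_{u\in\mathbb R^p}c(u),\qquad c(u)\triangleq\tfrac12r(u)^2,\quad r(u)\triangleq\mathrm{dist}(\bar x(u),\hat x).\tag{2.1}$$

**Assumption 2.1:** (i) $\mathcal M$ is complete and has nonnegative sectional curvature.

(ii) There are constants $D,\Lambda>0$ such that, for all $u,j,k$,

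$$r(u)\le D,\qquad|\partial_k\bar x(u)|^2\le\frac{\Lambda}{2p},\qquad|\nabla_j\partial_k\bar x(u)|\le\frac{\Lambda}{2pD},\tag{2.2}$$

where $\nabla_j$ is the covariant derivative in the $j$-th variable. ■

Let $\bar x'(u)$ be the differential of $\bar x$, and let

$$s(u)\triangleq\min\{\,|\bar x'(u)^*\xi|\ :\ \xi\in T_{\bar x(u)}\mathcal M,\ |\xi|=1\,\}.$$

Thus $s(u)^2$ is the least eigenvalue of the Gramian $\bar x'(u)\bar x'(u)^*$. Let $w(u)$ be a tangent vector of length $r(u)$ with $\exp_{\bar x(u)}w(u)=\hat x$, chosen in a Borel measurable way. We define

$$h(u)\triangleq-\bar x'(u)^*w(u),\qquad\Phi(u)\triangleq u-\frac{h(u)}{2\Lambda}.\tag{2.3}$$

When $\bar x(u)$ is not in the cut locus of $\hat x$, the cost is smooth near $u$ and $h(u)=\nabla c(u)$. Thus $\Phi$ is one step of the gradient method.

**Lemma 2.1:** Suppose that Assumption 2.1 holds.

(i) For all $u$,

$$r(u)-r(\Phi(u))\ge\max\Big\{\frac{3s(u)^2}{8\Lambda}\,r(u),\ \frac{3s(u)}4\,|\Phi(u)-u|\Big\}.\tag{2.4}$$

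(ii) The function $s(\cdot)$ is Lipschitz continuous with constant $\Lambda/(2D)$.

(iii) For every Borel function $f\ge0$,

$$\int_{\{s>0\}}f(\Phi(u))\,du\le e\int_{\mathbb R^p}f(u)\,du.\tag{2.5}$$

**Proof:** Fix $u$, and let $x=\bar x(u)$ and $w=w(u)$. Toponogov's hinge theorem [Che.1] gives $\mathrm{dist}(\exp_xz,\hat x)\le|z-w|$. Hence, near $u$, the cost is bounded above by the smooth function $v\mapsto\frac12|\exp_x^{-1}\bar x(v)-w|^2$, with equality at $u$. The gradient of this majorant at $u$ is $h(u)$, and its Hessian $S=S(u)$ has the entries

$$S_{jk}=\langle\partial_j\bar x,\partial_k\bar x\rangle-\langle w,\nabla_j\partial_k\bar x\rangle.$$

By (2.2), $|S_{jk}|\le\Lambda/p$. Therefore

$$\mathrm{tr}\,S\le\Lambda,\qquad\|S\|\le|S|\le\Lambda.\tag{2.6}$$

A continuous function on a line is concave if it is touched from above, at every point, by a smooth function with nonpositive second derivative there. The slopes of these majorants are then supergradients. Applying this to $c(u)-\frac\Lambda2|u|^2$ along lines, we obtain

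$$c(v)\le c(u)+\langle h(u),v-u\rangle+\tfrac\Lambda2|v-u|^2\quad\text{for all }u,v.\tag{2.7}$$

(i) We may assume that $r(u)>0$. By (2.7), $r(u)^2-r(\Phi(u))^2\ge3|h(u)|^2/(4\Lambda)$, and hence

$$r(u)-r(\Phi(u))\ge\frac{3|h(u)|^2}{8\Lambda r(u)}.$$

Since $|h(u)|\ge s(u)r(u)$, (2.4) follows.

(ii) By (2.2), the covariant second differential of $\bar x$ has norm at most $\Lambda/(2D)$ as a bilinear map. Identify the tangent spaces along the image of a segment by parallel transport. Then $\bar x'$ is Lipschitz along the segment with this constant, and so is $s$.

(iii) Adding (2.7) to the same inequality with $u$ and $v$ interchanged, we get $\langle h(u)-h(v),u-v\rangle\le\Lambda|u-v|^2$. Thus $\langle\Phi(u)-\Phi(v),u-v\rangle\ge\frac12|u-v|^2$, and $\Phi$ is injective.

The cut locus of $\hat x$ is closed and has measure zero, and $\bar x$ is a submersion on $\{s>0\}$. Hence $c$ is smooth on an open subset $\Omega$ of full measure in $\{s>0\}$. On $\Omega$ we have $\nabla^2c\preceq S$, and therefore $\Phi'\succeq I-S/(2\Lambda)\succ0$. By (2.6), the eigenvalues $y_k$ of $S/(2\Lambda)$ satisfy $\sum y_k\le1/2$ and $\sum y_k^2\le1/4$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$,

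$$\log\det\Phi'\ge\sum_k\log(1-y_k)\ge-1\quad\text{on }\Omega.$$

The change of variables formula now gives (2.5). ■

Fix numbers $a>0$ and $m_c\in(0,\Lambda]$. The first will be the standard deviation of the initial control, and the second a bound that the Gramian satisfies at most controls. Let

$$\kappa\triangleq\Lambda/m_c,\qquad R\triangleq11D/\sqrt{m_c}.$$

We allow $\bar x$ to be replaced by numerical approximations $\bar x_q$, $q=0,1,\dots$, and we write $r_q,s_q,\Phi_q$ for the corresponding quantities.

**Assumption 2.2:** Each $\bar x_q:\mathbb R^p\to\mathcal M$ is smooth and satisfies (2.2). There is a $\tau\ge1$ such that, whenever $|u|\le2a\sqrt p+2R$,

$$|r_q(u)-r(u)|\le\frac{D}{200\kappa}\,2^{-q\tau},\qquad|s_q(u)-s(u)|\le\frac{\sqrt{m_c}}4\,2^{-q}.\tag{2.8}$$ ■

The constants in (2.8) only determine which mesh is labeled $q=0$.

**Adaptive Discretization Algorithm 2.1 (for CP):**

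*Data:* $\sigma\in(1,2]$ and $q_{-1}=0$.

*Step 0:* Draw $u_0$ from the normal distribution $\mathcal N(0,a^2I_p)$, and set $i=0$.

*Step 1:* Let $q_i$ be the least integer $q\ge q_{i-1}$ for which

$$2^{-q\tau}\le\big(r_q(u_i)/D\big)^\sigma.\tag{2.9}$$

*Step 2:* Put $u_{i+1}=\Phi_{q_i}(u_i)$, increase $i$ by one, and return to Step 1. ■

**Remark 2.1:** Step 1 is finite when $u_i$ is in the ball of Assumption 2.2 and $r(u_i)>0$. If $r(u_i)=0$, we regard the algorithm as having stopped at a solution. The choice $\bar x_q=\bar x$ is admissible, and gives the plain gradient method $u_{i+1}=\Phi(u_i)$. ■

**Theorem 2.1:** Suppose that Assumptions 2.1 and 2.2 hold. Then, outside an event of probability at most

$$e^{-p/2}+\exp\Big\{C\kappa\log(2\kappa)+\frac{2R\sqrt p}a+\frac{R^2}{2a^2}\Big\}\ \mathbb P\{s(u_0)^2<m_c\},\tag{2.10}$$

the iterates of Algorithm 2.1 converge to a control $\hat u$ with $\bar x(\hat u)=\hat x$, and

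$$r(u_{i+1})\le\Big(1-\frac1{100\kappa}\Big)r(u_i)\quad\text{for all }i.\tag{2.11}$$

If, in addition, the algorithm does not stop, then $s(\hat u)^2\ge m_c/4$ and

$$\limsup_{i\to\infty}\frac{r(u_{i+1})}{r(u_i)}\le1-\frac{3s(\hat u)^2}{8\Lambda}.\tag{2.12}$$

**Proof:** By Gaussian concentration, $\mathbb P\{|u_0|>2a\sqrt p\}\le e^{-p/2}$. We assume from now on that $|u_0|\le2a\sqrt p$.

*(a) One iteration.* Suppose that $|u_i-u_0|\le R$ and $s(u_i)\ge\sqrt{m_c}/2$. Let $q=q_i$ and $\delta=r_q(u_i)-r_q(u_{i+1})$. By (2.8), $s_q(u_i)\ge\sqrt{m_c}/4$, and so Lemma 2.1(i), applied to $\bar x_q$, gives

$$\delta\ge\max\Big\{\frac{3r_q(u_i)}{128\kappa},\ \frac{3\sqrt{m_c}}{16}|u_{i+1}-u_i|\Big\}.$$

Since $\delta\le D$, we have $|u_{i+1}-u_i|\le R$, so that (2.8) applies at both $u_i$ and $u_{i+1}$. By (2.9), at both points,

$$|r_q-r|\le\frac D{200\kappa}\Big(\frac{r_q(u_i)}D\Big)^\sigma\le\frac{r_q(u_i)}{200\kappa}\le\frac\delta4.\tag{2.13}$$

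Consequently,

$$r(u_i)-r(u_{i+1})\ge\frac\delta2\ge\max\Big\{\frac{r(u_i)}{100\kappa},\ \frac{\sqrt{m_c}}{11}|u_{i+1}-u_i|\Big\}.\tag{2.14}$$

Summing (2.14) and using induction, we see that the condition $|u_i-u_0|\le R$ holds automatically as long as $s\ge\sqrt{m_c}/2$ at all earlier iterates.

*(b) Local convergence.* Suppose that, for some $i$,

$$s(u_j)\ge\sqrt{m_c}\ \text{ for all }j\le i,\qquad r(u_i)\le D/(11\kappa).\tag{2.15}$$

As long as (2.14) remains valid, the later iterates stay within $11r(u_i)/\sqrt{m_c}\le D\sqrt{m_c}/\Lambda$ of $u_i$. By Lemma 2.1(ii), $s\ge\sqrt{m_c}/2$ in this ball. By induction, (2.14) holds at every iteration. This gives (2.11) and the convergence of the iterates to a solution $\hat u$ with $s(\hat u)^2\ge m_c/4$.

If the algorithm does not stop, then $r_{q_i}(u_i)\to0$ by (2.13), and $q_i\to\infty$ by (2.9). Hence $s_{q_i}(u_i)\to s(\hat u)$. Since $\sigma>1$, the errors in (2.13) are $o(r(u_i))$. Thus (2.12) follows from (2.4) for $\bar x_{q_i}$.

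*(c) The probability of failure.* Let $i^*=\lceil100\kappa\log(11\kappa)\rceil$. If $s(u_j)\ge\sqrt{m_c}$ for all $j\le i^*$, then (2.14) shows that (2.15) holds with $i=i^*$. Hence the conclusions can fail only if there is an $i\le i^*$ such that

$$s(u_i)<\sqrt{m_c},\qquad s(u_j)\ge\sqrt{m_c}\ \text{ and }\ r(u_j)>D/(11\kappa)\ \text{ for all }j<i.\tag{2.16}$$

In this case (2.8) gives $r_q(u_j)\ge D/(12\kappa)$ for all $q$ and all $j<i$. Therefore $q_j\le q^*\triangleq\lceil2\log_2(12\kappa)\rceil$ for $j<i$, and there are at most $2^{i+q^*}$ possibilities for the nondecreasing sequence $(q_0,\dots,q_{i-1})$.

Fix $i$ and one such sequence. Let $F$ be the set of starting points in the ball $|u|\le2a\sqrt p$ that produce this sequence and satisfy (2.16). On $F$ we have $u_i=\Psi(u_0)$, where $\Psi=\Phi_{q_{i-1}}\circ\cdots\circ\Phi_{q_0}$. By (a), $|\Psi(u)-u|\le R$ on $F$. Hence the Gaussian density $\varphi$ satisfies

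$$\varphi(u)\le e^E\varphi(\Psi(u))\quad\text{on }F,\qquad E\triangleq\frac{2R\sqrt p}a+\frac{R^2}{2a^2}.$$

Let $f$ equal $\varphi$ on $\{s^2<m_c\}$ and zero elsewhere. Since $s_{q_j}(u_j)>0$ for $j<i$, we may apply (2.5) $i$ times, and obtain

$$\mathbb P(F)\le e^E\int_Ff(\Psi(u))\,du\le e^{E+i}\,\mathbb P\{s(u_0)^2<m_c\}.$$

Finally, $\sum_{i\le i^*}2^{i+q^*}e^i\le\exp\{C\kappa\log(2\kappa)\}$, which proves (2.10). ■

For comparison, Theorems 4.2 and 4.3 of [Pol.1] require $s(u)^2\ge m_c$ for all $u$. Theorem 2.1 asks only for a tail estimate at one random point, and nothing need be known about the location or nature of the singular controls. The constant in (2.12) is the one that (2.4) gives for exact integration, so that the rate constant is preserved in the sense of [Pol.1].

## 3. QUANTUM CONTROL PROBLEMS

Let $N\ge2$, and let $A,B_1,\dots,B_m$ belong to $\mathfrak{su}(N)$, the space of traceless skew-Hermitian matrices, whose dimension is $n\triangleq N^2-1$. The system

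$$\dot U(t)=\Big(A+\sum_{k=1}^mu^k(t)B_k\Big)U(t),\qquad U(0)=I,\tag{3.1}$$

is called *controllable* if $A,B_1,\dots,B_m$ generate $\mathfrak{su}(N)$ as a Lie algebra. If the control is held at the value $\theta\in\mathbb R^m$ during a sampling period $\Delta>0$, the state is multiplied by

$$\Gamma(\theta)=\exp\Big[\Delta\Big(A+\sum_k\theta^kB_k\Big)\Big].\tag{3.2}$$

In order to include pulsed and alternating controls, we admit any smooth map $\Gamma:\mathbb R^m\to\mathrm{SU}(N)$ such that, for some $\beta>0$ and all $\theta,j,k$,

$$\|\partial_k\Gamma(\theta)\|\le\beta,\qquad\|\partial_j\partial_k\Gamma(\theta)\|\le\beta^2.\tag{3.3}$$

By Duhamel's formula, (3.2) satisfies (3.3) with $\beta=\Delta\max_k\|B_k\|$.

A control on $L$ intervals is a vector $u=(\theta_1,\dots,\theta_L)\in\mathbb R^p$, where $p=mL$. Let $U_l(u)\triangleq\Gamma(\theta_l)\cdots\Gamma(\theta_1)$ and $U_0\triangleq I$. We consider two instances of CP. In both, $\mathcal M$ carries the metric induced by the Frobenius norm, and $d$ is its dimension.

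*Gate synthesis:* $\mathcal M=\mathrm{SU}(N)$, $\bar x=U_L$ and $d=N^2-1$. We set $\chi=N$.

*State transfer:* $\mathcal M$ is the set of rank one orthogonal projections, $\bar x=U_LP_0U_L^*$ for a given $P_0\in\mathcal M$, and $d=2N-2$. We set $\chi=1$.

In the first case, $r$ is the least norm of a logarithm of $U_L^*\hat x$ in $\mathfrak{su}(N)$. In the second, $r$ is a decreasing function of the usual fidelity $\mathrm{tr}(\bar x\hat x)$, so that $-h$ points along the gradient of the fidelity whenever that gradient is nonzero.

Both manifolds are symmetric spaces of compact type. They have nonnegative curvature, and their diameters are at most $2\pi\sqrt\chi$. By (3.3), the first and second partial derivatives of $U_L$ have operator norms at most $\beta$ and $\beta^2$. Covariant derivatives are projections of ordinary ones, and hence

$$|\partial_k\bar x|\le2\sqrt\chi\,\beta,\qquad|\nabla_j\partial_k\bar x|\le4\sqrt\chi\,\beta^2.\tag{3.4}$$

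Thus Assumption 2.1 holds, for every target, with

$$D=2\pi\sqrt\chi,\qquad\Lambda=52\,p\chi\beta^2.\tag{3.5}$$

**Remark 3.1:** Suppose that (3.2) is approximated by $2^q$ steps of the Lie product formula. The approximations are unitary and satisfy (3.3) with the same $\beta$. Their error is $O(2^{-q})$ on bounded sets of complex $\theta$, and by Cauchy's estimates so is the error in their first derivatives. Hence Assumption 2.2 holds with $\tau=1$, after a shift of the index $q$. ■

Our estimates involve two characteristics of the system, neither of which depends on $L$ or on the target. Let $\theta\sim\mathcal N(0,a^2I_m)$, and let $H_k(\theta)\triangleq\Gamma(\theta)^{-1}\partial_k\Gamma(\theta)\in\mathfrak{su}(N)$. The *relative control strength* is

$$\nu\triangleq\frac{\mathbb E\sum_k|H_k(\theta)|^2}{mN\beta^2}\le1.\tag{3.6}$$

For $t=2,4$, let $T_t\triangleq\mathbb E\,\mathrm{Ad}(\Gamma(\theta))^{\otimes t}$. Let $\Pi_t$ be the Haar average of $\mathrm{Ad}(U)^{\otimes t}$, which is the orthogonal projection onto the invariant tensors. The *mixing time* $b$ is the least positive integer such that

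$$\|T_t^{\,b}-\Pi_t\|\le\frac1{2n^2},\qquad t=2,4.\tag{3.7}$$

Since $\|T_t\|\le1$ and $T_t\Pi_t=\Pi_tT_t=\Pi_t$, (3.7) then holds for all higher powers. If $b<\infty$, then $\Gamma$ is not constant, and so $\nu>0$.

**Lemma 3.1:** Suppose that (3.1) is controllable and that $\Gamma$ is given by (3.2). Then $b<\infty$ for every $\Delta>0$ and every $a>0$.

**Proof:** Let $\varrho$ denote the complexification of $\mathrm{Ad}^{\otimes t}$, and also the derived representation of $\mathfrak{su}(N)$. It suffices to show that if $T_tz=\zeta z$ with $|\zeta|=1$, then $z$ is invariant, because then $T_t-\Pi_t$ has spectral radius less than one.

The vector $T_tz$ is an average of vectors of norm $|z|$. By strict convexity and continuity, $\varrho(\Gamma(\theta))z=\zeta z$ for all $\theta$. Let $G(\theta)\triangleq\varrho(A+\sum_k\theta^kB_k)$, a skew-Hermitian operator. Then $z$ lies in the sum of those eigenspaces of $G(\theta)$ whose eigenvalues $\lambda$ satisfy $e^{\Delta\lambda}=\zeta$.

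There are countably many such $\lambda$. If one of them is not an eigenvalue of $G(0)$, then $\det(G(\theta)-\lambda)$ is a nonzero polynomial in $\theta$. Hence, for almost all $\theta$, only eigenvalues of $G(0)$ occur in the expansion of $z$, and

$$|G(\theta)^jz|\le\|G(0)\|^j|z|\quad\text{for all }j\ge0.$$

A bounded polynomial is constant, so $G(\theta)^jz=G(0)^jz$ for all $\theta$ and $j$. It follows that $\varrho(B_k)\varrho(A)^jz=0$ for all $j,k$.

The span of the vectors $\varrho(A)^jz$ is therefore invariant under the generators, and hence under $\mathfrak{su}(N)$. The kernel of the action on this span is an ideal that contains the $B_k$, which are not all zero. Since $\mathfrak{su}(N)$ is simple, the action is trivial, and $z$ is invariant. ■

**Lemma 3.2:** Let $V$ be a product of at least $b$ independent copies of $\Gamma(\theta)$. Then, for all $\xi,H\in\mathfrak{su}(N)$ with $|\xi|=1$,

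$$\mathbb E\langle\mathrm{Ad}(V)\xi,H\rangle^2\ge\frac{|H|^2}{2n},\qquad\mathbb E\langle\mathrm{Ad}(V)\xi,H\rangle^4\le(9^4+1)\frac{|H|^4}{n^2}.\tag{3.8}$$

**Proof:** Let $f(U)=\langle\mathrm{Ad}(U)\xi,H\rangle$. Under Haar measure, Schur orthogonality gives $\|f\|_{L^2}^2=|H|^2/n$.

The Killing form of $\mathfrak{su}(N)$ is $-2N\langle\cdot,\cdot\rangle$. Hence SU(N) has Ricci curvature $N/2$, and $f$ is an eigenfunction of the Laplacian with eigenvalue $-2N$. By the theorems of Bakry–Émery and Gross [Bak.1, Chapter 5], on a compact manifold with Ricci curvature at least $K>0$ and normalized volume, the heat semigroup at time $t$ is a contraction from $L^2$ to $L^4$ when $e^{2Kt}\ge3$. Taking $e^{Nt}=3$, we get $\|f\|_{L^4}\le9\|f\|_{L^2}$.

By (3.7), the second and fourth moments of $f(V)$ differ from their Haar values by at most $|H|^2/(2n^2)$ and $|H|^4/(2n^2)$, respectively. This gives (3.8). ■

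The next proof combines a block martingale estimate, in the spirit of [Sim.1], with the random rounding net of Livshyts [Liv.1].

**Lemma 3.3:** Suppose that $b<\infty$ and $L\ge2b$, and let

$$m_c\triangleq\frac{\nu pN\beta^2}{64\,n}.\tag{3.9}$$

Then, for both problems, a control $u\sim\mathcal N(0,a^2I_p)$ satisfies

$$\mathbb P\{s(u)^2<m_c\}\le(144/\sqrt\nu)^d\,e^{-\gamma\nu L/b}.\tag{3.10}$$

**Proof:** For gate synthesis, let $\mathfrak m=\mathfrak{su}(N)$. For state transfer, let $\mathfrak m$ be the orthogonal complement, in $\mathfrak{su}(N)$, of the matrices that commute with $P_0$. The map $Z\mapsto U_LZ$, respectively $Z\mapsto U_L[Z,P_0]U_L^*$, is an isometry from $\mathfrak m$ onto $T_{\bar x}\mathcal M$ and vanishes on $\mathfrak m^\perp$. The derivative of $U_L$ with respect to $\theta_l^k$ is $U_LU_{l-1}^*H_k(\theta_l)U_{l-1}$. Therefore

$$s(u)=\min_{\xi\in\mathfrak m,\ |\xi|=1}|J\xi|,\qquad(J\xi)_{l,k}\triangleq\langle\mathrm{Ad}(U_{l-1})\xi,H_k(\theta_l)\rangle.\tag{3.11}$$

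By (3.4), the Frobenius norm of $J:\mathfrak m\to\mathbb R^p$ satisfies $|J|^2\le4p\chi\beta^2$. Let $\mu\triangleq64m_c$.

*(a) A fixed direction.* Fix a unit vector $\xi\in\mathfrak m$. Form $K=\lfloor L/(2b)\rfloor\ge L/(4b)$ groups of $2b$ consecutive intervals. Let $Y_j$ be the sum of $(J\xi)_{l,k}^2$ over all $k$ and over the last $b$ indices $l$ of group $j$.

Condition on the earlier groups. For each of these $l$, we have $\mathrm{Ad}(U_{l-1})\xi=\mathrm{Ad}(V)\tilde\xi$, where $\tilde\xi$ is a fixed unit vector and $V$ is a product of at least $b$ new factors, independent of $\theta_l$. We use Lemma 3.2, Minkowski's inequality, (3.6) and the bound $\sum_k|H_k|^2\le mN\beta^2$. The conditional moments then satisfy

$$\mathbb EY_j\ge y\triangleq\frac{b\nu mN\beta^2}{2n},\qquad\mathbb EY_j^2\le\frac{C_0y^2}\nu,\qquad C_0\triangleq4(9^4+1).$$

Let $t=\nu/(2C_0y)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the conditional expectation of $e^{-tY_j}$ is at most $e^{-3ty/4}$. Iterating and applying Markov's inequality, we get $\mathbb P\{\sum_jY_j\le Ky/2\}\le e^{-Kty/4}$. Since $Ky/2\ge\mu/16$,

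$$\mathbb P\{|J\xi|\le\sqrt\mu/4\}\le e^{-\nu L/(32C_0b)}.\tag{3.12}$$

*(b) All directions.* Identify $\mathfrak m$ with $\mathbb R^d$, and let $\varepsilon=\sqrt\nu/16$. Let $\mathcal Z$ be the set of points of the lattice $(\varepsilon/\sqrt d)\mathbb Z^d$ whose norms lie in $[1-\varepsilon,1+\varepsilon]$. The lattice cubes centered at these points lie in the ball of radius 2, whose volume is at most $(9/\sqrt d)^d$. Hence $\mathcal Z$ has at most $(9/\varepsilon)^d$ elements. By (3.12), outside an event whose probability is bounded by the right side of (3.10),

$$|J\xi'|\ge\tfrac{15}{64}\sqrt\mu\quad\text{for all }\xi'\in\mathcal Z.$$

Fix such a $J$ and a unit vector $\xi$. Round each coordinate of $\xi$ to one of the two adjacent lattice values, independently and without bias. The result $\xi'$ belongs to $\mathcal Z$. In both problems $\chi/d\le N/n$, so that the mean of $|J(\xi'-\xi)|^2$ over the rounding is at most

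$$\frac{\varepsilon^2}{4d}|J|^2\le\frac{\varepsilon^2pN\beta^2}n=\frac\mu{256}.$$

Some rounding therefore satisfies $|J(\xi'-\xi)|\le\sqrt\mu/16$. Hence $|J\xi|\ge\frac{11}{64}\sqrt\mu\ge\sqrt{m_c}$. ■

We can now prove our main result.

**Theorem 3.1:** Suppose that $\Gamma$ satisfies (3.3) and that $b<\infty$. By Lemma 3.1, this covers every controllable system (3.1), with any sampling period and any $a>0$. Consider gate synthesis or state transfer, with any given target $\hat x$, and suppose that

$$L\ \ge\ C\,\frac b\nu\Big[\frac d\nu\log\frac d\nu+\frac1{(a\beta)^2}\Big].\tag{3.13}$$

Apply Algorithm 2.1 with the constants (3.5), (3.9), using either exact propagators or approximations that satisfy Assumption 2.2. Then, with probability at least $1-2e^{-\gamma\nu L/b}$, the iterates converge to a control $\hat u$ with $\bar x(\hat u)=\hat x$, and

$$\mathrm{dist}(\bar x(u_i),\hat x)\le\Big(1-\frac{\gamma\nu}d\Big)^i\,\mathrm{dist}(\bar x(u_0),\hat x)\quad\text{for all }i.\tag{3.14}$$

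On the same event, (2.12) holds unless the algorithm stops at a solution.

**Proof:** In both problems $\chi n/N\le d$. Hence (3.5) and (3.9) give

$$1\le\kappa=\frac{3328\,\chi n}{\nu N}\le\frac{3328\,d}\nu,\qquad\frac{R^2}{a^2}\le\frac{C\kappa}{p(a\beta)^2}.$$

If the constant in (3.13) is large, then $L\ge2b$ and $p\ge\kappa$. Therefore

$$\frac{2R\sqrt p}a+\frac{R^2}{2a^2}\le C\big[\kappa+(a\beta)^{-2}\big].$$

By Lemma 3.3, the probability (2.10) is at most

$$e^{-p/2}+\exp\Big\{C\Big[\frac d\nu\log\frac d\nu+\frac1{(a\beta)^2}\Big]-\frac{\gamma\nu L}b\Big\}.$$

For a large enough constant in (3.13), the positive term in the exponent is at most $\gamma\nu L/(2b)$. Since $p\ge\nu L/b$, the result follows from Theorem 2.1. ■

If $p<d$, then the range of $\bar x$ has measure zero, and almost no target can be reached by any method. We now show that Theorem 3.1 comes within logarithmic factors of this obstruction for two families of random systems.

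Let $V_1,V_2$ be independent Haar random matrices in U(N), and let $B_k$ be the traceless part of the principal logarithm of $V_k$. We consider

$$\Gamma(\theta^1,\theta^2)=e^{\theta^2B_2}e^{\theta^1B_1}\qquad\text{and}\qquad\Gamma(\theta)=e^{\theta B_1}e^{B_2}.\tag{3.15}$$

The first map alternates two Hamiltonians, as in [Kia.1], although the Hamiltonians there are drawn from the Gaussian unitary ensemble. The second describes a system with drift $B_2$ and a single impulsive control.

We need the following theorem of Bordenave and Collins [Bor.1]. Fix $t$, and restrict $V_k^{\otimes t}\otimes\overline V_k^{\otimes t}$, $k=1,2$, to the orthogonal complement of the U(N)-invariant tensors. Then the norm of any fixed polynomial in these two operators and their inverses converges in probability, as $N\to\infty$, to its norm in the regular representation of the free group on two generators.

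**Corollary 3.1:** Let $\Gamma$ be either map in (3.15), and let $a=1$ and $\beta=2\pi$. With probability tending to one as $N\to\infty$, the pair $V_1,V_2$ has the following property. For either problem, every target and every

$$L\ge C\,d\log^2N,$$

the gradient method $u_{i+1}=\Phi(u_i)$ converges to an exact solution, with $r(u_i)\le(1-\gamma/d)^ir(u_0)$, except for a set of starting points of probability at most $2e^{-\gamma L/\log N}$. Thus $O(N^2\log^2N)$ parameters suffice for gate synthesis, and $O(N\log^2N)$ for state transfer.

**Proof:** Since $\|B_k\|\le2\pi$, (3.3) holds. The eigenvalues of $V_k$ become equidistributed on the unit circle, and so $|B_k|^2/N\to\pi^2/3$ in probability. Each $H_k$ is conjugate to $B_k$. Hence $\nu\ge1/13$ with probability tending to one. By Theorem 3.1, it remains to show that $b\le C\log N$.

Let $t\in\{2,4\}$, and restrict the representation $\varrho$ of Lemma 3.1 to the orthogonal complement of the invariant tensors. Note that $\varrho(e^{B_k})=\varrho(V_k)$. In the regular representation, the sum of two free generators and their inverses has norm $2\sqrt3<7/2$ [Kes.1]. By [Bor.1], with probability tending to one, every unit vector $z$ therefore satisfies $\sum_k|\varrho(V_k)z-z|^2\ge1/2$, and so

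$$\max_k|\varrho(V_k)z-z|\ge1/2.\tag{3.16}$$

Let $Q_k\triangleq\mathbb E\,\varrho(e^{\theta B_k})=\exp(\varrho(B_k)^2/2)$, where $\theta\sim\mathcal N(0,1)$. For real $x$,

$$(1-e^{-x^2/2})^2\le1-e^{-x^2},\qquad|e^{\mathrm ix}-1|^2\le5(1-e^{-x^2}).$$

By the spectral theorem, for every vector $v$,

$$|Q_kv-v|^2\le|v|^2-|Q_kv|^2,\qquad|\varrho(V_k)v-v|^2\le5\big(|v|^2-|Q_kv|^2\big).$$

Let $\delta=1-|Q_2Q_1z|^2$. Applying these inequalities with $k=1$, $v=z$, and with $k=2$, $v=Q_1z$, we find that the left side of (3.16) is at most $(2+\sqrt5)\sqrt\delta$. Hence $\delta\ge1/100$, i.e., $\|Q_2Q_1\|^2\le0.99$. For the first map, the restriction of $T_t$ is $Q_2Q_1$, and therefore $b\le C\log N$.

For the second map, the restriction of $T_t^2$ is $Q_1Q'\varrho(V_2)^2$, where $Q'$ is formed from $V_2B_1V_2^{-1}$ as $Q_1$ is from $B_1$. The words $V_2V_1V_2^{-1}$ and $V_1$ freely generate a free subgroup. The same argument, applied to this pair, gives $\|Q_1Q'\|^2\le0.99$, and again $b\le C\log N$. ■

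## 4. PROBLEMS WITH OTHER TERMINAL COSTS

Gates are often designed by minimizing the infidelity

$$g_W(U)\triangleq1-|\mathrm{tr}\,W^*U|^2/N^2,\qquad W\in\mathrm{SU}(N).\tag{4.1}$$

This function has saddle points, near which the iterates may linger, so that the step count used in Theorem 2.1 is not available. At the price of a longer horizon, we will instead establish the Gramian bound of [Pol.1] on a whole ball around the random start. In this section, $s(\cdot)$ refers to the map $U_L$, and propagators are exact.

**Lemma 4.1:** Suppose that (3.3) holds, that $b<\infty$, and that $L\ge Cb\nu^{-1}\log(2/\nu)N^2$. Then there are nonrandom numbers $\rho_*,s_*>0$, with

$$\rho_*s_*\ge\frac{\gamma\,\nu^2L}{b\log(2/\nu)\,N^{7/2}},\tag{4.2}$$

such that, with probability at least $1-e^{-\gamma\nu L/b}$, a control $u_0\sim\mathcal N(0,a^2I_p)$ satisfies

$$s(u)\ge s_*\quad\text{whenever }|u-u_0|\le\rho_*.\tag{4.3}$$

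**Proof:** Let $L_0=\lceil C_1b\nu^{-1}\log(2/\nu)\,n\rceil$, where $C_1$ is a large absolute constant. Form $K=\lfloor L/L_0\rfloor\ge L/(2L_0)$ blocks of $L_0$ consecutive intervals. Let $m_0$ and $\Lambda_0$ be the constants (3.9) and (3.5) for gate synthesis with $L_0$ intervals. Let $s^{(j)}(u)$ be the function $s$ of block $j$, considered as a system on its own. Since each $\mathrm{Ad}(U)$ is orthogonal, (3.11) gives

$$s(u)^2\ge\sum_js^{(j)}(u)^2.$$

Call block $j$ *bad* if $s^{(j)}(u_0)^2<m_0$. These events are independent. By Lemma 3.3 and the choice of $C_1$, each has probability at most $e^{-\gamma_1\nu L_0/b}$, where $\gamma_1$ is absolute. More than half of the blocks are bad with probability at most $2^Ke^{-\gamma_1\nu L_0K/(2b)}\le e^{-\gamma\nu L/b}$.

Suppose that at most half are bad. Let $\rho=D\sqrt{m_0}/\Lambda_0$ and $\rho_*=\rho\sqrt K/2$. If $|u-u_0|\le\rho_*$, then the part of $u-u_0$ in a block has norm greater than $\rho$ for at most $K/4$ blocks. By Lemma 2.1(ii), at least $K/4$ blocks satisfy $s^{(j)}(u)^2\ge m_0/4$. Thus (4.3) holds with $s_*=\sqrt{Km_0}/4$. Finally,

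$$\rho_*s_*=\frac{KDm_0}{8\Lambda_0}\ge\gamma K\nu N^{-3/2},$$

which gives (4.2). ■

For a smooth function $g$ on SU(N), let

$$\ell(g)\triangleq\int_{\min g}^{\max g}\frac{dt}{\omega(t)},\qquad\omega(t)\triangleq\min\{\,|\nabla g(U)|\ :\ g(U)=t\,\}.$$

This integral is the classical bound on the length of gradient curves (see [Kur.1]). Let $f(u)\triangleq g(U_L(u))$, whose Hessian is bounded by (3.3). We consider the iteration

$$u_{i+1}=u_i-\lambda\nabla f(u_i),\qquad u_0\sim\mathcal N(0,a^2I_p),\tag{4.4}$$

with a step $\lambda>0$ such that $\lambda\sup\|\nabla^2f\|<1$ and $\lambda pN\beta^2\sup\|\nabla^2g\|\le1$.

**Theorem 4.1:** Suppose that (3.3) holds and that $b<\infty$.

(i) Suppose that $\ell(g)<\infty$ and that

$$L\ge C\,b\,\nu^{-2}\log(2/\nu)\,N^{7/2}\,(1+\ell(g)).\tag{4.5}$$

Then, with probability at least $1-e^{-\gamma\nu L/b}$, the iterates (4.4) converge to a control $\hat u$ such that $\nabla g=0$ and $\nabla^2g\succeq0$ at $U_L(\hat u)$.

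(ii) Let $g=g_W$, for any given $W$, and suppose that $L\ge Cb\nu^{-2}\log(2/\nu)N^{9/2}$. Then, with the same probability, the iterates converge, $U_L(\hat u)$ equals $W$ up to a scalar phase, and the infidelity tends to zero linearly.

**Proof:** (i) By (4.2) and (4.5), we may assume that (4.3) holds and that $\rho_*s_*\ge4\ell(g)$. Suppose that $|u_i-u_0|\le\rho_*$, and let $G_i=|\nabla g(U_L(u_i))|$. The first condition on $\lambda$ gives

$$f(u_i)-f(u_{i+1})\ge\tfrac\lambda2|\nabla f(u_i)|^2\ge\tfrac12s_*G_i|u_{i+1}-u_i|.\tag{4.6}$$

The differential of $U_L$ has squared norm at most $pN\beta^2$. Hence the image of the segment $[u_i,u_{i+1}]$ has length at most $\lambda pN\beta^2G_i$. By the second condition on $\lambda$, $|\nabla g|\le2G_i$ along this image. There $g$ takes every value between $f(u_{i+1})$ and $f(u_i)$, so that $\omega\le2G_i$ on this interval. By (4.6),

$$|u_{i+1}-u_i|\le\frac4{s_*}\int_{f(u_{i+1})}^{f(u_i)}\frac{dt}{\omega(t)}.$$

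This is also true, trivially, when $G_i=0$. By induction, the iterates remain in the ball, and their path has length at most $4\ell(g)/s_*\le\rho_*$. They converge to a critical point $\hat u$ of $f$. Since $s(\hat u)>0$, we have $\nabla g(U_L(\hat u))=0$.

By [Lee.1], for a $C^2$ function $f$ and a step with $\lambda\sup\|\nabla^2f\|<1$, the starting points from which the gradient method converges to a critical point with a negative Hessian eigenvalue form a null set. Hence $\nabla^2f(\hat u)\succeq0$ almost surely. This Hessian is the pullback of $\nabla^2g$ by the surjective differential of $U_L$, and so $\nabla^2g\succeq0$ at $U_L(\hat u)$.

(ii) Let $t=|\mathrm{tr}\,W^*U|$. When $t>0$, let $V$ be the multiple of $W^*U$ by a phase for which $\mathrm{tr}\,V=t$, and let $e^{\mathrm i\phi_j}$ be its eigenvalues. Then $t=\sum_j\cos\phi_j$ and $\sum_j\sin\phi_j=0$, and

$$|\nabla t|^2=\sum_j\sin^2\phi_j\ge\sum_j(1-|\cos\phi_j|)\ge\mathrm{dist}(t,\mathbb Z).\tag{4.7}$$

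Using $t$ as the variable of integration, we obtain

$$\ell(g_W)\le\int_0^N\mathrm{dist}(t,\mathbb Z)^{-1/2}dt\le3N.$$

Thus (i) applies, and it remains to identify the critical points with positive semidefinite Hessian.

If $t=0$, the second derivative of $g_W$ in the direction $UZ$ is $-2|\mathrm{tr}\,W^*UZ|^2/N^2$. This is negative for some $Z\in\mathfrak{su}(N)$, because $W^*U$ is not scalar.

If $t>0$, then (4.7) shows that at a critical point all eigenvalues of $V$ are $\pm1$. Since $g_W$ is insensitive to phases, we may use variations in U(N). Replacing an eigenvalue $-1$ by $-e^{\mathrm i\phi}$ changes $t^2$ into $(t+1)^2+1-2(t+1)\cos\phi$, which has a positive second derivative at $\phi=0$. Hence $\nabla^2g_W\succeq0$ forces $V=I$.

At these minimizers, the Hessian of $g_W$ on SU(N) is positive definite. Near them, $|\nabla g_W|^2$ is therefore bounded below by a positive multiple of $g_W$. Since $|\nabla f(u_i)|\ge s_*G_i$, linear convergence follows from (4.6). ■

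## 5. CONCLUSIONS

For the composite problems of Section 2, the uniform Gramian bound on which the rate theory of [Pol.1] rests can be replaced by a tail estimate at a single random control, and adaptive integration still preserves the rate constant. On SU(N), controllability alone supplies this estimate once the horizon is long enough. Singular controls and traps may exist, but a randomly started gradient method is exponentially unlikely to be caught by them.

Our parameter count is optimal up to logarithmic factors for the squared geodesic distance and the random systems (3.15). For a general controllable system, it depends on the mixing time, which we have shown only to be finite. For the gate infidelity, our threshold is of order $N^{9/2}$, apart from the factors involving $b$ and $\nu$. We have not proved that $N^2$, up to logarithms, suffices for that cost.
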